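\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,geometry,natbib,mathpazo}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\osc}{osc}

\begin{document}

\title{On Bayesian false-name-proof voting\\ when turnout is predictable}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A voting rule under which it never pays to repeat a vote or to abstain cannot count votes. We show that counting becomes possible when these incentives are required in expectation, the size of the electorate is predictable up to a small relative error, and its composition is uncertain. We assume finitely many types and a common prior, and we allow lotteries. A rule has a \emph{default} if all types strictly prefer its expected outcome to the same fixed lottery. Every rule with a default is a limit of rules that exactly satisfy Bayesian \emph{false-name-proofness} and \emph{participation}, even with ordinal preferences. Suppose next that types have distinct expected-utility preferences and can forge arbitrary ballots. A rule is then attainable only if it is attainable with verified identities and has a weak default. These conditions suffice if the default is strict or the prior is Dirichlet. Finally, for expected-utility voters, priors with bounded density, and hyperplane rules with a default, we give a simple mechanism in which voters choose their own weights. Among sincere ballots, it has an equilibrium with nearly equal weights. Its error is linear in the relative uncertainty of turnout, which is the best possible order in the worst case.

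\bigskip
\noindent\emph{JEL classification:} D71, D72, D82

\bigskip
\noindent\emph{Keywords:} false-name-proofness; participation; voting; population uncertainty; majority rule.
\end{abstract}

\section{Introduction}

On an open platform, a person can vote many times or not at all. A rule is ``false-name-proof'' if repeating one's ballot does not pay, and it satisfies ``participation'' if abstaining does not pay. \citet[Lemma~1]{BF} observe that these two requirements leave very little room. One more copy of a ballot must not help those who hold that preference, because it could be a duplicate. It must not hurt them, because it could come from a newcomer. Hence it has no effect. With two alternatives, a million votes against one give the same outcome as one vote against a million.

The question behind this literature is whether a society can follow its majority without checking who votes. The argument above says that it cannot if incentives must hold at every profile. We require instead that they hold in expectation, given what a voter believes about the others. The argument then breaks down: participation compares her first ballot with none, whereas false-name-proofness compares her second ballot with her first. There is no conflict if her expected utility peaks at one ballot.

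We create such a peak from information about turnout. A platform that cannot identify its users may still know roughly how many there are. The idea is to annul the election, and use a fixed lottery, when the number of ballots looks wrong. The difficulty is that the noise in turnout can be far larger than one ballot, and a ballot is rarely pivotal. If the marginal risk of annulment is slightly too low, voters duplicate. If it is slightly too high, they abstain. The right level also differs from one type of voter to another. Approximate incentives would not settle the matter, since many individually small deviations can change the result. All incentive constraints in this paper hold exactly, against any number of free identities.

Voters have one of finitely many types, and the shares of the types are uncertain. Turnout is ``predictable'' when it is large and its standard deviation is small relative to its mean. A ``default'' for a rule is a lottery that every type finds strictly worse than what she expects from the rule.

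First, we show that with predictable turnout every rule with a default can be approximated by rules satisfying false-name-proofness and participation (Theorem~\ref{th:dup}). Preferences may be ordinal, and the domain is arbitrary. Under symmetric Dirichlet priors, this covers majority, plurality, Borda, and Condorcet-consistent rules such as Copeland and maximin (Proposition~\ref{pr:default}).

Second, we let voters forge arbitrary ballots and determine what is lost by giving up verification (Theorem~\ref{th:char}). Here types have distinct expected-utility preferences. Anyone can force a fixed lottery by flooding the election, so every type must weakly prefer the rule to that lottery. Up to the difference between weak and strict preference, this is the \emph{only} constraint that false names and abstention add to ordinary incentive compatibility. For Dirichlet priors, and for two types, the characterization is exact.

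Third, we give a simple mechanism that uses the prior only through a default and two precision parameters (Theorem~\ref{th:mech}). Each voter attaches to her ballot any weight she likes, so extra identities are useless. The election is likely to be annulled unless the weights add up to about one. A population of uncertain composition can hit a known total only if all types use about the same weight. In this way, ``one person, one vote'' arises as an equilibrium. The result is for expected-utility voters, priors with bounded density, and hyperplane rules with a default. It takes ballots to be sincere, which is itself optimal when the rule is strategy-proof. The error is of the order of the relative uncertainty of turnout, hence $O(1/\sqrt n)$ for a Poisson electorate of mean $n$. In the worst case over turnout distributions, no false-name-proof rule achieves a better order (Proposition~\ref{pr:lower}).

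False-name-proofness originates in auction theory \citep{YSM}. In voting, when it is required at every profile together with participation or strategy-proofness, it leads to rules based on unanimity \citep{C08,Bu,TIY,FM}. \citet{BF} study the version restricted to duplicates, and we follow their terminology. Known ways of restoring responsiveness rely on a cost for additional votes \citep{WC}, on checking some identities \citep{C07}, on a social network \citep{CILMW}, on a bound on the fraction of fake voters \citep{SST}, or on monetary deposits \citep{Lenzi}. In particular, the rule of \citet{WC} for two alternatives selects the majority winner in the limit, but it needs a positive cost. We use none of these instruments.

Bayesian versions of false-name-proofness have been studied for auctions and reward sharing \citep{GLT,MD,PMSM}. The closest idea is that of \citet{MD}, who shrink a reward as the number of claimants grows, and who also consider claimants who know how many they are. \citet{Lenzi} likewise deters extra identities through a harm to all participants. We borrow population uncertainty from \citet{Myerson}, and the use of linearly independent beliefs from \citet{CM}. Our mechanism is reminiscent of the smoothed demand game of \citet{Nash}.

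Section~\ref{sec:model} sets up the model, Section~\ref{sec:results} contains the results, and Section~\ref{sec:concl} concludes.

\section{Model}\label{sec:model}

Let $\A$ be a finite set of \emph{alternatives} and $T$ a finite set of \emph{types}, each with at least two elements. We write $\Delta(\A)$ and $\Delta(T)$ for the simplices, $e_t$ for the unit vectors of $\R^T$, and $\|\cdot\|$ for the $\ell_1$ norm. For $y\in\R^T_+$, let $|y|=\sum_t y_t$.

Each type $t$ evaluates lotteries with a finite set $\mathcal U_t\subseteq[0,1]^\A$ of utility functions. We write $p\succeq_t q$ if $u\cdot p\ge u\cdot q$ for all $u\in\mathcal U_t$, and $p\succ_t q$ if all these inequalities are strict. The same notation applies to arbitrary vectors in $\R^\A$. We consider two cases. Preferences are \emph{cardinal} if $\mathcal U_t=\{u_t\}$ with $u_t$ non-constant. They are \emph{ordinal} if $t$ has a strict ranking of $\A$ and $\mathcal U_t$ consists of the indicators of its non-empty proper upper contour sets. In that case, $\succeq_t$ is stochastic dominance.

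The \emph{turnout} $N$ is a random non-negative integer with mean $n>0$ and finite variance. Its \emph{relative uncertainty} is
\[
\eps=\frac{1+\sqrt{\operatorname{Var}N}}{n}.
\]
A sequence of turnouts is \emph{predictable} if $\eps\to0$. We omit the index of such sequences.

The \emph{state} $\theta\in\Delta(T)$ is drawn from a fixed prior $\pi$, independently of $N$. Given $(N,\theta)$, the $N$ voters draw their types independently from $\theta$. Let $X\in\mathbb Z^T_{\ge0}$ count the voters of each type. Throughout, we assume that the composition of the electorate is uncertain, in the sense that \emph{the support of $\pi$ spans $\R^T$}. Any prior with a density has this property. In particular, $\omega_t=\E\theta_t>0$.

A voter knows her own type. Let $X^-$ count the other voters, and let $M=|X^-|$. The beliefs of type $t$ are given by
\begin{equation}\label{eq:palm}
\E_t\,h(X^-,\theta)=\frac{\E[X_t\,h(X-e_t,\theta)]}{n\,\omega_t}.
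\end{equation}
Under the corresponding measure $\PP_t$, the state has density $\theta_t/\omega_t$ with respect to $\pi$. The number $M$ is independent of $\theta$, with $\PP_t(M=j-1)=j\,\PP(N=j)/n$. Given both, $X^-$ is multinomial. If $\eps\le1$, then
\begin{equation}\label{eq:M}
\E_t\Big|\frac Mn-1\Big|=\frac{\E[N\,|N-1-n|]}{n^2}\le\frac{\operatorname{Var}N}{n^2}+\eps\le2\eps .
\end{equation}
Thus, along a predictable sequence, $X/n\to\theta$ in $L^1(\PP)$ and $X^-/n\to\theta$ in $L^1(\PP_t)$.

A ballot names a type. A \emph{voting rule} is a map $f:\mathbb Z^T_{\ge0}\to\Delta(\A)$ from ballot counts to lotteries. If the others vote once and sincerely, a voter of type $t$ who casts the ballots $\kappa\in\mathbb Z^T_{\ge0}$ expects the lottery
\[
f_t(\kappa)=\E_t f(X^-+\kappa).
\]
From now on, the axioms are understood in the following Bayesian sense.

\medskip
\noindent\textbf{Participation:} For each $t$, $f_t(e_t)\succeq_t f_t(0)$.

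\medskip
\noindent\textbf{False-name-proofness:} For each $t$ and each integer $k\ge2$, $f_t(e_t)\succeq_t f_t(ke_t)$.

\medskip
The next property allows any collection of ballots, whether or not it contains the sincere one.

\medskip
\noindent\textbf{Strong false-name-proofness:} For each $t$ and each $\kappa\ne0$, $f_t(e_t)\succeq_t f_t(\kappa)$.

\medskip
The rule that society would like to use is described by a \emph{goal}, that is, a Borel map $\psi:\Delta(T)\to\Delta(\A)$. We extend it to $\R^T_+$ by $\psi(y)=\psi(y/|y|)$, with $\psi(0)$ arbitrary. Along a sequence of turnouts, a sequence of rules \emph{attains} $\psi$ if $\E\|f(X)-\psi(\theta)\|\to0$.

\begin{definition}
A lottery $z$ is a \textbf{default} for $\psi$ if $\E_t\psi(\theta)\succ_t z$ for each $t$. It is a \textbf{weak default} if $\E_t\psi(\theta)\succeq_t z$ for each $t$.
\end{definition}

Two facts will be used repeatedly. Having a default is an open condition on goals in $L^1(\pi)$. Also, for a given sequence of turnouts and a given list of the above axioms, the set of attainable goals is closed in $L^1(\pi)$. Indeed, the infimum of the error over the rules satisfying the axioms is a $1$-Lipschitz function of the goal.

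\section{Results}\label{sec:results}

\subsection{Duplicate ballots}

Our first result says that a default is all that is needed to deter duplication and abstention.

\begin{theorem}\label{th:dup}
Let preferences be ordinal or cardinal, and let $\psi$ have a default. Along every predictable sequence, $\psi$ is attained by rules satisfying \emph{false-name-proofness} and \emph{participation}.
\end{theorem}

We first treat smooth goals. We add to the goal a small term that depends on turnout. Its linear part cancels the value of an extra ballot, and its quadratic part makes payoffs concave. The default deters large deviations.

\begin{lemma}\label{le:smooth}
Let $g$ be a goal that has a default and whose coordinates are polynomials, positive on $\Delta(T)$. Along every predictable sequence, $g$ is attained by rules satisfying \emph{false-name-proofness} and \emph{participation}. If
\begin{equation}\label{eq:ic}
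\E_t[(\partial_t-\partial_s)g(\theta)]\succ_t0\quad\text{for all }s\ne t,
\end{equation}
then the rules can be chosen \emph{strongly false-name-proof}.
\end{lemma}

\begin{proof}
Let $z$ be a default. The matrix $\E[\theta\theta^\top]$ is invertible, so there are linear forms $\Lambda_s$ such that $\E_t\Lambda_s(\theta)$ equals $1$ if $s=t$ and $0$ otherwise. Let $d_t\in\R^\A$ be the point mass on a best alternative of $t$ minus the point mass on a worst one. Then $d_t\succ_t0$.

Let $c=(c_s)_{s\in T}$ be a list of vectors in $\R^\A$, each with coordinates summing to zero. For $y\ne0$, put $\tau=|y|-1$ and
\[
G^c(y)=g(y)+\sum_s\Lambda_s(y/|y|)\,\big(\tau c_s-B\tau^2d_s\big).
\]
Let $c^*_t=-\E_t\partial_tg(\theta)$, and let $H_t(\kappa)=\E_tG^{c^*}(\theta+\kappa)$ for $\kappa\in\R_+^T$. Then
\[
H_t(0)=\E_tg(\theta),\qquad \partial_sH_t(0)=\E_t[(\partial_s-\partial_t)g(\theta)].
\]
In particular, $\partial_tH_t(0)=0$. Moreover, $\partial_t^2H_t(0)$ is $-2Bd_t$ plus a vector that does not depend on $B$. Fix $B$ so large that $\partial_t^2H_t(0)\prec_t0$ for all $t$. Then fix $w\in(0,1/4)$ so small that:
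\begin{itemize}
\item[(a)] $G^c(y)$ is a lottery whenever $|\tau|\le2w$ and $\|c-c^*\|\le1$;
\item[(b)] $\partial^2_tH_t(\kappa)\prec_t0$ whenever $|\kappa|\le2w$;
\item[(c)] if \eqref{eq:ic} holds, $(\partial_t-\partial_s)H_t(\kappa)\succ_t0$ whenever $s\ne t$ and $|\kappa|\le2w$.
\end{itemize}
Let $\chi:\R\to[0,1]$ be smooth, equal to $1$ on $[-w,w]$ and to $0$ outside $(-2w,2w)$. Define
\[
F^c(y)=z+\chi(\tau)\,(G^c(y)-z),\qquad F^c(0)=z .
\]
This function is smooth on $\R^T_+$, with bounded derivatives of each order.

Let $D_t=\R_+^T$ if \eqref{eq:ic} holds, and $D_t=\R_+e_t$ otherwise. By (b) and (c), $H_t(\kappa)\preceq_tH_t(|\kappa|e_t)\prec_tH_t(0)$ for $\kappa\in D_t$ with $0<|\kappa|\le2w$. Also $z\prec_tH_t(0)$. By compactness, there is $\delta>0$ such that
\begin{equation}\label{eq:gap}
u\cdot\E_tF^{c^*}(\theta+\kappa)\le u\cdot H_t(0)-\delta
\quad\text{for all }u\in\mathcal U_t\text{ and }\kappa\in D_t\text{ with }|\kappa|\ge w .
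\end{equation}

We now pass to finite electorates. Let $J^c_t(\kappa)=\E_tF^c(X^-/n+\kappa)$. Since $X^-/n\to\theta$, this function converges to $\E_tF^c(\theta+\kappa)$, together with its first two derivatives, uniformly in $\kappa$ and in bounded $c$. Consider the map
\[
c\longmapsto\Big(\tfrac n2\big[J_t^c(2e_t/n)-J_t^c(0)\big]\Big)_{t\in T}.
\]
It is an affine map from a finite-dimensional space to itself, and it converges to $c\mapsto c-c^*$. Far enough along the sequence it therefore has a zero $c$, and these zeros tend to $c^*$. With this $c$, let $f(x)=F^c(x/n)$, so that $f_t(\kappa)=J^c_t(\kappa/n)$.

Far enough along the sequence, $f$ is a voting rule by (a), and the following holds for each $t$ and each $u\in\mathcal U_t$. By (b), the function $k\mapsto u\cdot J^c_t(ke_t/n)$ is strictly concave on $[0,wn]$. It takes equal values at $0$ and $2$. Hence, among the integers in that interval, it is uniquely maximized at $1$. If \eqref{eq:ic} holds, then by (c) any $\kappa$ with $|\kappa|\le wn$ is no better than $|\kappa|e_t$. By \eqref{eq:gap}, any $\kappa\in D_t$ with $|\kappa|\ge wn$ is worse than $e_t$. So the axioms hold.

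Finally, $f(X)\to F^{c^*}(\theta)=g(\theta)$ in $L^1$. For the finitely many remaining terms of the sequence, use a constant rule.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:dup}]
Approximate $\psi$ in $L^1(\pi)$ by continuous goals, replace these by their Bernstein polynomials, and mix in a little of the uniform lottery. Close enough approximations have a default, so Lemma~\ref{le:smooth} applies to them. The set of attainable goals is closed, and hence it contains $\psi$.
\end{proof}

Defaults are common. Suppose that there are two alternatives and two opposed types, and that each side is the strict majority with positive probability. A side's share is positively correlated with its victory. Hence the ex ante lottery $\E\psi(\theta)$ is a default for majority rule.

For more alternatives, consider Dirichlet priors, which include the uniform prior. Call a goal \emph{responsive} if, for each $t$, it selects the best alternative of $t$ on a neighborhood of $e_t$. On the domain of all rankings, call it \emph{neutral} if it commutes with permutations of $\A$. Call it \emph{monotone} if raising an alternative by one position on some ballots never lowers its probability.

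\begin{proposition}\label{pr:default}
Let preferences be ordinal, let each alternative be best for some type, and let $\psi$ be responsive. Then $\psi$ has a default in each of the following cases:
\begin{itemize}
\item[(i)] $\pi$ is Dirichlet, and $\psi(y+ke_t)\succeq_t\psi(y)$ for all $t$, $y\ne0$, and $k\ge0$;
\item[(ii)] $T$ is the set of all rankings, $\pi$ is symmetric Dirichlet, and $\psi$ is neutral and monotone.
\end{itemize}
\end{proposition}

\begin{proof}
Under $\pi$, the state is the normalization of a vector $\Gamma$ of independent gamma variables with scale one. Under $\PP_t$, it is the normalization of $\Gamma+Se_t$, where $S$ is an independent standard exponential variable.

In case (i), $\psi(\Gamma+Se_t)\succeq_t\psi(\Gamma)$ always. With positive probability, the left side is the best alternative of $t$ and the right side is her worst. So $\E\psi(\theta)$ is a default.

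In case (ii), let $t$ rank $a$ just above $b$, and let $t'$ be obtained by swapping them. Write $\psi^a$ for the probability of $a$. By neutrality and symmetry, and then by monotonicity,
\[
\E\,\psi^b(\Gamma+Se_t)=\E\,\psi^a(\Gamma+Se_{t'})\le\E\,\psi^a(\Gamma+Se_t).
\]
By responsiveness, the inequality is strict when $a$ is best for $t$. Thus $\E_t\psi(\theta)$ is non-increasing along the ranking of $t$ and is not uniform. So the uniform lottery is a default.
\end{proof}

Case (i) covers plurality and Borda, the median on single-peaked preferences, and object-by-object majority on separable preferences. Case (ii) covers Copeland and maximin with uniform tie-breaking. An ordinal default is also a default for any utilities that represent the rankings.

\begin{remark}
In case (ii), averaging the rules of Theorem~\ref{th:dup} over permutations of $\A$ preserves the axioms and makes the rules neutral. So, on the universal domain with a symmetric Dirichlet prior and predictable turnout, there are neutral rules satisfying \emph{false-name-proofness} and \emph{participation} that miss a Condorcet winner with vanishing probability. Compare the profile-by-profile impossibilities for deterministic rules in \citet[Proposition~3]{BF} and \citet{Moulin}.
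\end{remark}

\subsection{Arbitrary ballots: a characterization}

We now compare open elections with the standard setting, in which each voter casts exactly one ballot. A rule $\varphi$ for a fixed turnout $N=r\ge1$ is \emph{incentive compatible} if $\varphi_t(e_t)\succeq_t\varphi_t(e_s)$ for all $t$ and $s$.

\begin{definition}
A goal $\psi$ is \textbf{attainable with verification} if, for each $\delta>0$, there are $r$ and an incentive compatible rule $\varphi$ for $r$ voters with $\E\|\varphi(X)-\psi(\theta)\|\le\delta$. Given a predictable sequence, $\psi$ is \textbf{attainable without verification} if it is attained by rules satisfying \emph{strong false-name-proofness} and \emph{participation}.
\end{definition}

Other message spaces would not help. In a symmetric equilibrium of an anonymous mechanism with free identities, a voter can imitate any collection of voters, including the empty one. The induced rule therefore satisfies both axioms. \citet{PMSM} give such a revelation principle for auctions.

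\begin{theorem}\label{th:char}
Let preferences be cardinal, with distinct types having distinct preferences over lotteries. Fix a predictable sequence.
\begin{itemize}
\item[(i)] If $\psi$ is attainable without verification, then it is attainable with verification and has a weak default.
\item[(ii)] If $\psi$ is attainable with verification and has a default, then it is attainable without verification.
\item[(iii)] If $\pi$ is Dirichlet or $|T|=2$, then the converse of \emph{(i)} holds.
\end{itemize}
\end{theorem}

\begin{proof}
Let $\hat u_t$ be $u_t$ centered and scaled to Euclidean length one. Let $\rho_t$ be the uniform lottery plus $\hat u_t/|\A|$. This is a lottery with full support. The vectors $\hat u_t$ are distinct, so there is $\beta>0$ with $u_t\cdot(\rho_t-\rho_s)\ge\beta$ for all $s\ne t$. Let $\rho(\theta)=\sum_t\theta_t\rho_t$.

(i) Let $f$ be one of the attaining rules. Draw $\kappa$ uniformly from $\{1,\dots,m\}^T$, and let $z_m$ be the average of $f(\kappa)$. For each fixed $x$, the total variation distance between $x+\kappa$ and $\kappa$ vanishes as $m\to\infty$. Averaging \emph{strong false-name-proofness} over $\kappa$ and using dominated convergence gives $u_t\cdot f_t(e_t)\ge u_t\cdot z_m-o(1)$. So any limit point $z^f$ of $(z_m)$ satisfies $f_t(e_t)\succeq_tz^f$ for all $t$. By \eqref{eq:palm}, along the sequence,
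\[
f_t(e_t)=\frac{\E[X_tf(X)]}{n\omega_t}\longrightarrow\frac{\E[\theta_t\psi(\theta)]}{\omega_t}=\E_t\psi(\theta).
\]
Any limit point of the lotteries $z^f$ is thus a weak default.

Next, fix $\delta\in(0,1)$ and a term $(N,f)$ of the sequence with error at most $\delta$. Define a rule $\varphi'$ for $r$ voters as follows. Draw a number $j$ from the law of $N$. If $j\le r$, apply $f$ to a uniformly random set of $j$ ballots. Otherwise, use the uniform lottery.

Let $b_j\in[-1,1]$ be the expected gain of type $t$ from reporting $s$ under $f$ when there are exactly $j-1$ other voters. \emph{Strong false-name-proofness} gives $\sum_{j\ge1} j\,\PP(N=j)b_j\le0$. Her gain under $\varphi'$ is therefore
\[
\sum_{1\le j\le r}\PP(N=j)\,\frac jr\,b_j\le\frac1r\,\E[N\mathbf 1_{N>r}].
\]
Let $\varphi(x)=(1-\delta)\varphi'(x)+\delta\rho(x/r)$. A misreport loses at least $\delta\beta/r$ on the second term. For large $r$, the rule $\varphi$ is thus incentive compatible. By convexity of the norm, its error is at most $3\delta+2\,\PP(N>r)$. Hence $\psi$ is attainable with verification.

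(ii) and (iii) Let $\psi_\alpha=(1-\alpha)\psi+\alpha\rho$. We claim that $\psi_\alpha$ has a default for all small $\alpha>0$. In case (ii), this follows from openness. In case (iii), $\E_t\theta$ is a convex combination of $\E\theta$ and $e_t$, with positive weight on $e_t$. For Dirichlet priors this is the usual updating formula, and for two types it holds because $\operatorname{Var}\theta_t>0$. So $\rho(\E\theta)$ is a default for $\rho$. Mixing it with a weak default for $\psi$ proves the claim.

Take an incentive compatible rule $\varphi$ for $r$ voters with error at most $\delta$, and let $g(\theta)=\E[\varphi(X)\mid\theta]$. This is a polynomial goal within $\delta$ of $\psi$. Differentiating the multinomial probabilities gives
\[
\E_t[(\partial_t-\partial_s)g(\theta)]=r\,\big(\varphi_t(e_t)-\varphi_t(e_s)\big)\succeq_t0 .
\]
So $(1-\alpha)g+\alpha\rho$ has positive coordinates and satisfies \eqref{eq:ic}. For small $\delta$ it has a default, being close to $\psi_\alpha$. By Lemma~\ref{le:smooth}, it is attainable without verification. Let $\delta\to0$ and then $\alpha\to0$, and use closedness.
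\end{proof}

\subsection{Self-chosen weights: the optimal error}

The rules above are computed from the prior, and we have not bounded their error. We now let the voters do the tuning. In this subsection, preferences are cardinal. Different types may have the same preference and differ only in their beliefs.

A goal $\psi$ is a \emph{hyperplane rule} if there is a finite set $\mathcal L\subseteq\R^T$ such that, for $y\ne0$, $\psi(y)$ depends only on the signs of $\ell\cdot y$ for $\ell\in\mathcal L$. This class contains all the rules named above, as well as Kemeny's rule and instant runoff \citep{XC,MPR}. We may assume that each $\ell\in\mathcal L$ has $\|\ell\|=1$ and $\osc\ell>0$, where $\osc\ell=\max_s\ell_s-\min_s\ell_s$.

We call $\psi$ \emph{strategy-proof} if $\psi(y+|\kappa|e_t)\succeq_t\psi(y+\kappa)$ for all $t$ and all $y,\kappa\in\R^T_+$. Examples, with fixed tie-breaking, are majority between two alternatives, the median on single-peaked preferences, and object-by-object majority on separable preferences.

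Fix a random vector $\zeta$ with a smooth density supported in $[0,1]^T$. The mechanism has three parameters: a lottery $z$, a noise level $\eta>0$, and a strictness $B>0$.

\begin{definition}
In \textbf{voting with self-chosen weights}, anyone may submit ballots with arbitrary non-negative weights. Let $y\in\R^T_+$ list the total weight on each ballot. With probability $e^{-B(|y|-1)^2}$, the election is valid and the outcome is $\psi(y+\eta\zeta)$. Otherwise, the outcome is $z$. The resulting lottery is
\[
F(y)=z+e^{-B(|y|-1)^2}\,(g(y)-z),\qquad\text{where } g(y)=\E\,\psi(y+\eta\zeta).
\]
\end{definition}

For $v,x\in\R_+^T$, write $vx=(v_tx_t)_{t\in T}$.

\begin{theorem}\label{th:mech}
Let $\pi$ have a bounded density, and let $\psi$ be a hyperplane rule with a default. For almost every default $z$, there is a constant $K$, independent of the law of $N$, with the following property. If
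\[
\eta\le1/K,\qquad B\ge K/\eta,\qquad \eps\le1/B,
\]
then there are weights $v\in\R^T_+$, with $|nv_t-1|\le K/B$ for each $t$, such that:
\begin{itemize}
\item[(i)] if each other voter puts the weight of her type on her sincere ballot, then $v_t$ is the unique best weight for a sincere voter of type $t$;
\item[(ii)] if $\psi$ is \emph{strategy-proof}, this choice is a best reply among all collections of weighted ballots;
\item[(iii)] $\E\|F(vX)-\psi(X)\|\le K\eta$.
\end{itemize}
\end{theorem}

By (i), the rule $f(x)=F(vx)$ satisfies \emph{false-name-proofness} and \emph{participation}. By (ii), it is \emph{strongly false-name-proof} if $\psi$ is strategy-proof. For $\eps\le1/K^2$, the choice $B=1/\eps$ and $\eta=K\eps$ gives an error of at most $K^2\eps$.

The proof uses the fact that close elections are rare.

\begin{lemma}\label{le:anti}
Let $\pi$ have a bounded density. There is $C$ such that, for each $\ell\in\R^T$ with $\osc\ell>0$, each interval $I$ of length $b$, and each $j\ge1$,
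\[
\PP(\ell\cdot X\in I\mid N=j)\le\frac Cj\Big(1+\frac b{\osc\ell}\Big).
\]
The same bound holds for $\PP_t(\ell\cdot X^-\in I\mid M=j)$.
\end{lemma}

\begin{proof}
Under the uniform prior, the $\binom{j+|T|-1}{|T|-1}$ count vectors with total $j$ are equally likely. Under a bounded density, each has probability $O(j^{1-|T|})$. Choose two types at which $\ell$ is largest and smallest, and fix the counts of all other types. There are at most $(j+1)^{|T|-2}$ ways to fix them. For each, $\ell\cdot x$ runs through an arithmetic progression with step $\osc\ell$, and at most $1+b/\osc\ell$ of its terms lie in $I$. The state also has a bounded density under $\PP_t$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:mech}]
For a default $z$, let
\[
\gamma_t=\E_t[u_t\cdot(\psi(\theta)-z)]>0,\qquad Q_{ts}=\E_t[\theta_s\,u_t\cdot(\psi(\theta)-z)] .
\]
The determinant of $Q$ is a polynomial in $z$. Take a vector $d$ with coordinates summing to zero and with $u_t\cdot d\ne0$ for all $t$. Along the direction $d$, the leading coefficient of this polynomial is $\prod_t(-u_t\cdot d)\,\det(\E_t\theta_s)_{t,s}\ne0$. So $Q$ is invertible for almost every $z\in\Delta(\A)$. The defaults form a relatively open set. Fix one for which $Q$ is invertible.

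Consider any sequence of parameters and turnouts with
\begin{equation}\label{eq:regime}
\eta\to0,\qquad B\eta\to\infty,\qquad B\eps\le1 .
\end{equation}
It suffices to show that the conclusions eventually hold, with some fixed constant in place of $K$. Indeed, counterexamples for $K=1,2,\dots$ would form such a sequence. Note that eventually $1/n\le\eps\le1/B\le\eta$.

We look for weights $v_s=(1+\lambda_s/B)/n$ with $\lambda\in[-L,L]^T$, where $L$ is chosen in Step~2. All estimates hold far enough along the sequence, uniformly in $\lambda$. The letter $C$ denotes constants that depend neither on $L$ nor on the sequence.

\medskip\noindent\textbf{1. Estimates.}
Fix $t$. Let $h(y)=u_t\cdot(g(y)-z)$, so that $|h|\le1$. Let $Y=vX^-$ and $\xi=M/n-1$. Then
\begin{equation}\label{eq:total}
B(|Y|-1)=B\xi+\lambda\cdot X^-/n .
\end{equation}
By \eqref{eq:M}, $\E_t|B\xi|\le2$. Therefore
\begin{equation}\label{eq:small}
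\E_t\big|\sqrt B\,(|Y|-1)\big|\to0 .
\end{equation}
Also, $Y\to\theta$ in $L^1$, and $\theta$ almost surely lies on none of the hyperplanes of $\psi$. Hence
\begin{equation}\label{eq:h}
\sup_{0\le k\le B^{-1/4}}\big|h(Y+ke_t)-u_t\cdot(\psi(\theta)-z)\big|\to0\quad\text{in probability.}
\end{equation}

The function $h$ is smooth, with $|\partial_th|\le C/\eta$ and $|\partial_t^2h|\le C/\eta^2$. Both derivatives vanish at $y$ unless $|\ell\cdot y|\le\eta$ for some $\ell\in\mathcal L$. At $y=Y+ke_t$, this event has probability at most $C\eta$. To see this, note that $\osc(\ell_sv_s)_s\ge\osc\ell/(2n)$, apply Lemma~\ref{le:anti} when $M\ge n/2$, and use $\PP_t(M<n/2)\le4\eps$. So, for all $k\ge0$,
\begin{equation}\label{eq:der}
\E_t|\partial_th(Y+ke_t)|\le C,\qquad\E_t|\partial_t^2h(Y+ke_t)|\le C/\eta .
\end{equation}

\medskip\noindent\textbf{2. First-order conditions.}
Measured relative to $u_t\cdot z$, the payoff from putting weight $k$ on the sincere ballot is
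\[
U_t(k)=\E_t\big[e^{-Z^2}h(Y+ke_t)\big],\qquad Z=\sqrt B\,(|Y|+k-1).
\]
By \eqref{eq:total}, with everything evaluated at $k=v_t$,
\[
U_t'(v_t)=\E_t\Big[e^{-Z^2}\big(\partial_th-2(B\xi+Bv_t)h\big)\Big]-2\,\E_t\Big[e^{-Z^2}h\;\lambda\cdot X^-/n\Big].
\]
The first term is bounded by a constant, because of \eqref{eq:der}, $\E_t|B\xi|\le2$, and $Bv_t\le2$. By \eqref{eq:small}, \eqref{eq:h}, and the convergence $X^-/n\to\theta$ in $L^1$, the second term is $-2(Q\lambda)_t+o(1)$. Thus
\[
\big(U'_t(v_t)\big)_{t\in T}=-2Q\lambda+R(\lambda),
\]
where $R$ is continuous and each of its coordinates is bounded by a constant $C$ that does not depend on $L$. Choose $L$ so that $\frac12Q^{-1}$ maps $[-C,C]^T$ into $[-L,L]^T$. By Brouwer's theorem, $\lambda\mapsto\frac12Q^{-1}R(\lambda)$ has a fixed point in $[-L,L]^T$. At that point, $U'_t(v_t)=0$ for every $t$.

\medskip\noindent\textbf{3. Global optimality.}
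Differentiating twice gives
\[
\frac{U_t''(k)}B=\E_t\Big[(4Z^2-2)e^{-Z^2}h-\frac4{\sqrt B}\,Ze^{-Z^2}\partial_th+\frac1B\,e^{-Z^2}\partial^2_th\Big].
\]
By \eqref{eq:regime} and \eqref{eq:der}, the last two terms contribute $o(1)$. The function $(4x^2-2)e^{-x^2}$ is Lipschitz. So \eqref{eq:small} and \eqref{eq:h} give, uniformly for $0\le k\le1/(2\sqrt B)$,
\[
\frac{U_t''(k)}B=(4Bk^2-2)e^{-Bk^2}\gamma_t+o(1)<0 .
\]
This interval contains $v_t$, which is therefore the unique maximizer on it.

In the same way, $U_t(k)=e^{-Bk^2}\gamma_t+o(1)$ uniformly for $k\le B^{-1/4}$. The formula also holds uniformly for larger $k$, where both sides vanish by \eqref{eq:small}. So $U_t(v_t)\to\gamma_t$, whereas $U_t(k)\le e^{-1/4}\gamma_t+o(1)$ for $k\ge1/(2\sqrt B)$. This proves (i).

The probability that the election is valid depends only on the total weight. If $\psi$ is strategy-proof, it follows that $F(y+|\kappa|e_t)\succeq_tF(y+\kappa)$ for all $y$ and $\kappa$. So (ii) follows from (i).

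\medskip\noindent\textbf{4. The error.}
We have $\|vX-X/n\|\le LN/(nB)$. The election is annulled with probability at most
\[
B\,\E(|vX|-1)^2\le2B\eps^2+\frac{2L^2\,\E N^2}{n^2B}=O(1/B).
\]
By Chebyshev's inequality, $N\in[n/2,2n]$ except with probability at most $4\eps^2$. In that range, $g(vX)=\psi(X)$ unless $|\ell\cdot X|\le n(\eta+2L/B)$ for some $\ell\in\mathcal L$. By Lemma~\ref{le:anti}, this has probability $O(\eta)$. This proves (iii).
\end{proof}

\begin{remark}
The mechanism forces nearly equal weights. Let $v\in\R^T_+$ be any weights with $\osc v>0$, in equilibrium or not, and let $\eps\le1$. Summing Lemma~\ref{le:anti} over intervals of length $1/\sqrt B$ gives
\[
\E\,e^{-B(v\cdot X-1)^2}\le C\Big(\eps+\frac1{\sqrt B\;n\osc v}\Big).
\]
So, as $\eps\to0$, the election can remain valid with probability bounded away from zero only if $n\osc v=O(1/\sqrt B)$.
\end{remark}

Finally, the order $\eps$ cannot be improved, even in the simplest election and without \emph{participation}.

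\begin{proposition}\label{pr:lower}
Let there be two alternatives and two opposed types, let $\pi$ be uniform, and let $\psi$ be majority rule. For integers $k\ge4$ and $n_0\ge1$, let $\PP(N=n_0+i)=\frac1k(1-\frac1k)^i$ for $i\ge0$. If $\eps\le1/128$, then every \emph{false-name-proof} rule has $\E\|f(X)-\psi(X)\|\ge\eps/1152$.
\end{proposition}

\begin{proof}
We have $\operatorname{Var}N=k(k-1)$, so $k/n\le\eps\le2k/n$. In particular, $n_0=n-k+1\ge2k+1$. Name each type after its preferred alternative, and identify a lottery with the probability of alternative $a$. Let $\delta=\E|f(X)-\psi(X)|$, which is at most the error in the statement. Let $W=X^-+e_a$. For $|x|=j$, \eqref{eq:palm} gives
\[
\PP(X=x)=\frac{\PP(N=j)}{j+1},\qquad\PP_a(W=x)=\frac{2x_a}n\,\PP(X=x).
\]

Under $\psi$, casting $k$ extra ballots never hurts type $a$. It turns a defeat into a victory when $(j-k)/2<x_a<j/2$. For each $j\ge n_0$, there are at least $k/4$ such values of $x_a$, and each is at least $(j+1)/4$. Hence
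\[
\E_a[\psi(W+ke_a)-\psi(W)]\ge\frac k{8n}\ge\frac\eps{16}.
\]

Since $(1-1/k)^{-k}\le4$, we have $\PP(X=x)\le8\,\PP(X=x+ke_a)$ for all $x$. For $|x|\le2n$, it follows that
\[
\PP_a(W=x)\le4\,\PP(X=x)\le32\,\PP(X=x+ke_a).
\]
Moreover, $\PP_a(|W|>2n)=\E[N\mathbf 1_{N>2n}]/n\le2\eps^2$. So replacing $\psi$ by $f$ changes the gain from $k$ extra ballots by at most $36\delta+4\eps^2$. By \emph{false-name-proofness}, $\eps/16\le36\delta+4\eps^2$. As $4\eps^2\le\eps/32$, we get $\delta\ge\eps/1152$.
\end{proof}

Letting $k$ and $n_0$ grow in a fixed small ratio shows that a large electorate is not enough. Predictability cannot simply be dropped from Theorem~\ref{th:dup} or from Theorem~\ref{th:char}(ii).

\section{Conclusion}\label{sec:concl}

With Bayesian voters and an electorate of uncertain composition, a good estimate of how many people vote can replace knowing who they are. Every goal with a default can then be protected against duplication and abstention (Theorem~\ref{th:dup}). For distinct cardinal types, the cost of allowing arbitrary false names is that each voter can impose a fixed lottery. This describes the cost exactly for Dirichlet priors and for two types, and up to boundary cases in general (Theorem~\ref{th:char}). For cardinal types, hyperplane rules with a default, and priors with bounded density, self-chosen weights achieve the optimal worst-case order of error (Theorem~\ref{th:mech} and Proposition~\ref{pr:lower}).

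These results have limits. They rely on a common prior and on exact optimization by voters whose influence is small. They concern unilateral deviations, and they establish one good equilibrium without excluding others. They give no protection against an outsider who wants the election annulled. We leave open how much survives when voters can collude or when their beliefs about turnout differ.

\end{document}
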